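# Weighted Norms for Parameter-Dependent Poisson Equations: An Exact Criterion for Affine Families of Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Carè et al. (2019) proved that the solution of a parameter-dependent Poisson equation is Lipschitz in the parameter when a single weight controls both the stability of the Markov kernels and their dependence on the parameter. We ask when such a weight exists for linear stochastic systems. We give a necessary and sufficient condition for controllable systems whose state matrix is affine in a parameter from a bounded convex set, with parameter-free noise that has a density component bounded below near the origin. The joint spectral radius $\rho$ of the state matrices must be less than one, even under a multi-step drift condition. In addition, the noise must satisfy a moment and smoothness condition for an explicit minimal scale of weights. For autoregressions parametrized by their coefficients, these weights grow like $\exp(\log^2|x|/(2\log(1/\rho)))$ up to powers of $|x|$, so the threshold lies at log-normal tails.**

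## I. Introduction

Recursive identification and adaptive control lead to algorithms driven by a Markov chain whose kernel $P_\theta$ depends on the current estimate $\theta$. Following Benveniste, Métivier and Priouret [2], such algorithms are analysed through the Poisson equation

$$(I-P_\theta^*)u_\theta=f-h_\theta, \tag{1}$$

where $h_\theta$ is the stationary mean of $f$. An essential step is to show that $u_\theta$ is Lipschitz in $\theta$.

Carè, Csáji, Gerencsér, Gerencsér and Rásonyi [3] obtained this from the stability theory of Hairer and Mattingly [5]. In their conditions one function $V$ has two tasks. It is a Lyapunov function for all the kernels, and it defines the weighted norm in which $\theta\mapsto P_\theta$ is Lipschitz. Their motivating example is a family of linear stochastic systems, such as

$$X_{n+1}=A_\theta X_n+BU_n. \tag{2}$$

For (2), a common Lyapunov function is a severe demand. For this reason [3, Section IV] introduces an $r$-step drift condition, which every compact family of stable matrices satisfies if the noise has finite variance. The Lipschitz condition is not verified there for this example.

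That condition is an operator-norm bound of the kind used in Kartashov's perturbation theory [6], and it is known to be restrictive [11]. The closest earlier result is due to Ferré, Hervé and Ledoux [4], who observed that norm continuity fails for the scalar autoregression with the weight $1+|x|$. The difficulty has been avoided by using several norms [4], [12] or Wasserstein distances [9].

Failure for one weight leaves open whether another weight works, and in [3] the choice of $V$ is free. We therefore ask: *for which systems (2) does any measurable $V$ perform both tasks?* We have not found this question in the literature.

We answer it when $A_\theta$ is affine in $\theta$, under the controllability and density conditions of Assumption 4 below.

- A suitable $V$ exists only if the joint spectral radius $\rho$ of $(A_\theta)$ is less than one (Theorem 1).
- There is an exact criterion and an explicit minimal scale of weights. Whenever some $V$ works with the $r$-step drift condition, another works with the one-step condition (Theorem 2).
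- For autoregressions parametrized by their coefficients, with noise density proportional to $\exp(-\log^2(e+|u|)/2\sigma^2)$, the criterion is $\rho\le e^{-\sigma^2}$ (Corollary 1).

These results concern estimates in which $f$ and $u_\theta$ are measured with the same weight, as in [3].

Section II recalls the framework. The criterion is proved in Section III and evaluated in Section IV. Section V treats two weaker forms of the Lipschitz condition, and Section VI discusses the scope of the results.

## II. A Brief Summary of the Weighted-Norm Framework

Let $\Theta\subset\mathbb R^k$ be a bounded convex domain, and let $P_\theta$, $\theta\in\Theta$, be Markov kernels on $\mathbb R^d$. As in [3], $P_\theta$ acts on measures and $P_\theta^*$ on functions. To a measurable $V:\mathbb R^d\to[0,\infty)$ we associate the weight $W=1+V$ and the norms

$$\|\eta\|_W=\int W\,\mathrm d|\eta|,\qquad \|f\|_W=\sup_x\frac{|f(x)|}{W(x)}$$

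of signed measures and measurable functions. The functions of finite norm form a Banach space $\mathcal L_W$. The weights $1+\beta V$ of [3] give equivalent norms. We write $\|\eta\|_1$ for the total variation norm. Positive constants $c,C$ may change from line to line.

*Assumption 1 (One-Step Drift):* For some $\gamma\in(0,1)$ and $K\ge0$, we have $P_\theta^*V\le\gamma V+K$ for all $\theta$.

*Assumption 2 (Multi-Step Drift and Minorization):* There are an integer $r\ge1$, constants $\gamma,\bar\alpha\in(0,1)$, $K\ge0$, $R>2K/(1-\gamma)$, and a probability measure $\bar\mu$ such that, for all $\theta$,

$$P_\theta^{*r}V\le\gamma V+K,\qquad P_\theta^r\delta_x\ge\bar\alpha\bar\mu\quad\text{if }V(x)\le R. \tag{3}$$

In addition, $P_\theta^*W\le\Gamma W$ for a constant $\Gamma$ and all $\theta$.

Fix an exponent $\lambda\in(0,1]$ throughout.

*Assumption 3 (Lipschitz or Hölder Kernels):* There is $L$ such that, for all $\theta,\theta',x$,

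$$\|P_\theta\delta_x-P_{\theta'}\delta_x\|_W\le L|\theta-\theta'|^\lambda W(x). \tag{4}$$

Assumption 2 combines Assumptions 5 and 6 of [3]. For $\lambda=1$, Assumption 3 is Assumption 3 of [3]. We call the kernels *$W$-continuous* if (4) holds with $L|\theta-\theta'|^\lambda$ replaced by $\omega(|\theta-\theta'|)$, for some nondecreasing $\omega$ with $\omega(0+)=0$.

We use the following result from [5] and [3, Theorems 4 and 5].

*Proposition 1:* Under Assumption 2, the kernels have invariant probability measures $\mu_\theta$ with $\sup_\theta\mu_\theta(W)<\infty$. There are $C$ and $\alpha\in(0,1)$ such that $\|P_\theta^n\delta_x-\mu_\theta\|_W\le C\alpha^nW(x)$ for all $\theta,x,n$.

Thus, for $f\in\mathcal L_W$, equation (1) is solved by $h_\theta=\mu_\theta(f)$ and $u_\theta=\sum_{n\ge0}(P_\theta^{*n}f-h_\theta)$. The desired regularity, established for $\lambda=1$ in [3, Theorem 7], is

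$$|h_\theta-h_{\theta'}|+\|u_\theta-u_{\theta'}\|_W\le C_f|\theta-\theta'|^\lambda\quad\text{for every }f\in\mathcal L_W. \tag{5}$$

The classical perturbation identities of [10], [6] show that Assumption 3 is also necessary for it.

*Lemma 1:* Under Assumption 2, property (5) is equivalent to Assumption 3.

*Proof:* Assumption 3 says that $P_\theta^*$ is $\lambda$-Hölder in the operator norm of $\mathcal L_W$. Put $\Pi_\theta f=h_\theta$ and $Z_\theta f=u_\theta+h_\theta$. Then $Z_\theta^{-1}=I-P_\theta^*+\Pi_\theta$. Both $Z_\theta$ and its inverse are uniformly bounded, so one is $\lambda$-Hölder if and only if the other is.

If $P_\theta^*$ is $\lambda$-Hölder, then so is $\Pi_\theta$, because $\Pi_{\theta'}-\Pi_\theta=\Pi_{\theta'}(P_{\theta'}^*-P_\theta^*)Z_\theta$. This gives (5). Conversely, (5) and the uniform boundedness principle make $\Pi_\theta$ and $Z_\theta$ $\lambda$-Hölder, and hence also $P_\theta^*$. ■

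From now on $P_\theta$ is the kernel of (2), and **the following assumption is always in force**.

*Assumption 4 (Affine Linear Systems):* We have $A_\theta=F_0+\sum_{i=1}^k\theta_iF_i$, and $(A_\theta,B)$ is controllable for all $\theta\in\overline\Theta$. The $U_n$ are i.i.d., and their law dominates a positive multiple of Lebesgue measure on a ball centred at the origin.

No moments are assumed. Let $\nu_v$ be the law of $v+BU_0$, and put $\nu=\nu_0$, so that $P_\theta\delta_x=\nu_{A_\theta x}$. There are $R_0,c_0>0$ such that

$$\nu\{u:|u|\le R_0,\ \ell(u)\ge0\}\ge c_0\quad\text{for every linear functional }\ell. \tag{6}$$

*Lemma 2:* Suppose that $P_\theta^{*n_0}V\le\gamma V+K$ for all $\theta$, with $\gamma\in(0,1)$. Suppose also that $\sup_\theta|A_\theta^nx|\to0$ uniformly on each sublevel set of $V$. Then (3) holds for all large multiples $r$ of $n_0$.

*Proof:* For every multiple $r$ we have $P_\theta^{*r}V\le\gamma V+K/(1-\gamma)$, so $R$ can be fixed independently of $r$. By controllability and compactness, the law of $\sum_{j<d}A_\theta^jBU_j$ dominates $c$ times Lebesgue measure on a centred ball of some radius $3\eta$, uniformly in $\theta$.

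For large $r$ we have $|A_\theta^rx|\le\eta$ on $\{V\le R\}$. The independent sum $\sum_{d\le j<r}A_\theta^jBU_j$ has length at most $\eta$ with probability at least $c_r>0$. Hence we can take $\bar\mu$ uniform on the ball of radius $\eta$. ■

An *orbit* of $x$ is a sequence $x_0=x$, $x_{n+1}=A_{\theta_n}x_n$, with arbitrary $\theta_n\in\Theta$. The joint spectral radius is

$$\rho=\lim_{n\to\infty}\ \sup_{\theta_1,\dots,\theta_n}\|A_{\theta_n}\cdots A_{\theta_1}\|^{1/n}.$$

For every $q>\rho$ there is a norm $|\cdot|_*$ with $|A_\theta x|_*\le q|x|_*$ for all $\theta,x$; see [8]. We also need a version of Barabanov's norm [1] that does not require irreducibility.

*Lemma 3:* If $\rho>0$, there is a nonzero seminorm $N$ with $\sup_\theta N(A_\theta x)=\rho N(x)$ for all $x$.

*Proof:* For $0<z<1/\rho$, let $N_z(x)$ be the supremum of $\sum_nz^n|x_n|$ over the orbits of $x$. This is a norm, and

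$$N_z(x)=|x|+z\sup_\theta N_z(A_\theta x).$$

With $M_z=\max_{|x|=1}N_z(x)$, this identity gives $z\rho\le1-1/M_z$. Thus $M_z\to\infty$ as $z\uparrow1/\rho$. The functions $N_z/M_z$ are 1-Lipschitz, and any locally uniform subsequential limit has the required properties. ■

## III. Existence of a Weight for a $\theta$-Dependent Linear System

We first measure how strongly the parameter acts at a given state.

*Definition 1:* The *sensitivity* at $x$ is $s(x)=\sup_{\theta,\theta'}|(A_\theta-A_{\theta'})x|$. We denote by $E$ the sum of the ranges of $F_1,\dots,F_k$.

The seminorm $s$ is equivalent to $\max_{i\ge1}|F_ix|$. Hence

$$(A_\theta-A_{\theta'})x\in E,\qquad |(A_\theta-A_{\theta'})x|\le C|\theta-\theta'|\,s(x). \tag{7}$$

When $s(x)$ is large, a small change of $\theta$ moves most of the mass of $P_\theta\delta_x$. Continuity in the weighted norm then forces $W$ to drop sharply in one step. The next lemma makes this precise without any regularity of $W$.

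*Lemma 4:* Suppose that $P_\theta^*W\le\Gamma W$ for all $\theta$ and that the kernels are $W$-continuous. There is a bounded nonincreasing function $\kappa$, vanishing at infinity, such that for all $x,\theta$ and every linear functional $\ell$, some $y$ satisfies

$$|y-A_\theta x|\le R_0,\qquad \ell(y)\ge\ell(A_\theta x),\qquad W(y)\le\kappa(s(x))W(x). \tag{8}$$

Under Assumption 3 one can take $\kappa(t)=C/(1+t^\lambda)$.

*Proof:* Let $G$ be the set of points satisfying the first two inequalities, and put $w=\inf_GW\ge1$. By (6), $P_\theta(x,G)\ge c_0$. Therefore $c_0w\le\Gamma W(x)$.

Choose $D>R_0$ with $\nu\{|u|\ge D-R_0\}\le c_0/2$, and suppose that $s(x)\ge3D$. There is $\theta''$ with $|(A_{\theta''}-A_\theta)x|\ge s(x)/3$. Put

$$\theta'=\theta+\frac{3D}{s(x)}(\theta''-\theta)\in\Theta.$$

Then $|(A_{\theta'}-A_\theta)x|\ge D$, so $P_{\theta'}(x,G)\le c_0/2$. Consequently,

$$\frac{c_0w}{2}\le\|P_\theta\delta_x-P_{\theta'}\delta_x\|_W\le\omega\Big(\frac{3D\operatorname{diam}\Theta}{s(x)}\Big)W(x).$$

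Choose $y\in G$ with $W(y)\le2w$, and use the smaller of the available bounds on $w$. ■

*Remark 1:* A positive definite quadratic $V$ cannot satisfy the hypotheses of Lemma 4 unless $A_\theta$ is constant. To see this, take $x,\theta$ with $s(x)>0$ and $A_\theta x\ne0$, and apply (8) to $tx$ as $t\to\infty$.

Assumption 2 involves only products of kernels with the same parameter. Nevertheless, together with continuity it implies stability under arbitrary switching.

*Theorem 1:* If some $V$ satisfies Assumption 2 and makes the kernels $W$-continuous, then $\rho<1$.

*Proof:* Fix $\bar\theta\in\Theta$, and write $\bar A=A_{\bar\theta}$ and $\bar P=P_{\bar\theta}$. The measure $\bar P^n\delta_x$ is the translate of $\bar P^n\delta_0$ by $\bar A^nx$. Both converge to the same probability measure, so $\bar A^nx\to0$.

Suppose that $\rho\ge1$, and take $N$ from Lemma 3. Its kernel is $\bar A$-invariant, and $N$ is a norm on the quotient. We can therefore fix $n$ such that $N(\bar A^nx)\le N(x)/2$ for all $x$.

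Let $t$ be large. Take any $y_0$ with $N(y_0)>t$, and put $t'=\max\{t,\frac34N(y_0)\}$. Given $y_j$ with $N(y_j)>t'$, choose $\theta_j$ with $N(A_{\theta_j}y_j)>t'$. Choose a linear functional $\ell\le N$ that equals $N$ at $A_{\theta_j}y_j$, and let $y_{j+1}$ be given by Lemma 4. Then $N(y_{j+1})\ge\ell(y_{j+1})>t'$, so the construction continues.

Since $|y_{j+1}-\bar Ay_j|\le s(y_j)+R_0$, we have

$$\tfrac34N(y_0)<N(y_n)\le\tfrac12N(y_0)+C_1\Big(\max_{j<n}s(y_j)+R_0\Big),$$

with $C_1$ independent of $t$ and $y_0$. Thus $s(y_j)\ge t/(4C_1)-R_0$ for some $j<n$. For large $t$ it follows that

$$W(y_n)\le\kappa(0)^{n-1}\kappa\Big(\frac t{4C_1}-R_0\Big)W(y_0)\le\tfrac12W(y_0).$$

Since $N(y_n)>t$, the number $\inf\{W(x):N(x)>t\}\in[1,\infty)$ is at most half of itself. This is a contradiction. ■

As an example, take $B=I$, standard Gaussian noise, and

$$A_\theta=a\begin{pmatrix}0&1-\theta\\ \theta&0\end{pmatrix},\qquad 0<\theta<1,\quad 1\le a<2. \tag{9}$$

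Here $A_\theta^2=a^2\theta(1-\theta)I$, so Assumption 2 holds with $V(x)=|x|^2$ by Lemma 2. Alternating parameters near $0$ and $1$ shows that $\rho\ge a\ge1$. Hence no $V$ satisfies both Assumptions 2 and 3.

Whenever $\rho<1$, we fix $q\in(\rho,1)$ and a corresponding norm $|\cdot|_*$. Iterating Lemma 4 along an orbit suggests the following weights.

*Definition 2:* Let $\rho<1$ and $0<\varepsilon\le1$. Put $g(x)=s(x)^\lambda+\min\{1,|x|\}$ and

$$\Phi_\varepsilon(x)=\sup_{\text{orbits of }x}\ \prod_{n\ge0}\big(1+\varepsilon g(x_n)\big). \tag{10}$$

The function $g$ is even and subadditive, and $g(x)\le C|x|^\lambda$. It follows that $\Phi_\varepsilon$ is even and lower semicontinuous, and that $1\le\Phi_\varepsilon(x)\le\exp(C|x|^\lambda)$. It is nondecreasing along rays, and it satisfies

$$\Phi_\varepsilon(x+y)\le\Phi_\varepsilon(x)\Phi_\varepsilon(y),\qquad \sup_\theta\Phi_\varepsilon(A_\theta x)=\frac{\Phi_\varepsilon(x)}{1+\varepsilon g(x)}. \tag{11}$$

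We refer to the first property in (11) as submultiplicativity.

Lemma 4 may lose a constant factor at steps where $s$ is small. An observability argument controls these steps. With $\bar A$ as above, let

$$\mathcal N=\{x:s(\bar A^jx)=0\text{ for }0\le j<d\},$$

and let $\zeta(x)$ be the $|\cdot|_*$-distance from $x$ to this subspace.

*Lemma 5:* Let $\rho<1$. Then $\zeta(A_\theta x)\le q\zeta(x)$ and $s(x)\le C\zeta(x)$. Moreover, every orbit satisfies

$$|x_j-\bar A^jx_0|\le C\sum_{i<j}s(x_i),\qquad \zeta(x_0)\le C_2\max_{j<d}s(x_j). \tag{12}$$

*Proof:* By the Cayley–Hamilton theorem, $\mathcal N$ is $\bar A$-invariant. On $\mathcal N$ we have $s=0$, so all the $A_\theta$ agree with $\bar A$ there. This proves the first two claims.

The first inequality in (12) follows from $|x_{i+1}-\bar Ax_i|\le s(x_i)$ and the boundedness of the powers of $\bar A$. It implies the second, because the seminorms $\zeta(x)$ and $\max_{j<d}s(\bar A^jx)$ have the same kernel and are therefore equivalent. ■

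*Lemma 6:* If $V$ satisfies Assumptions 2 and 3, then $\Phi_\varepsilon\le CW$ for some $\varepsilon>0$.

*Proof:* By Theorem 1, $\rho<1$. Fix an orbit $(x_n)$ of $x$ with parameters $(\theta_n)$. No constant below depends on $x$ or on the orbit. Starting from $y_0=x$, apply Lemma 4 successively with the parameters $\theta_n$ and $\ell=0$. Contraction in $|\cdot|_*$ gives

$$|y_n-x_n|\le C,\qquad W(y_{n+1})\le\kappa(s(y_n))W(y_n). \tag{13}$$

Here $\kappa(s(y_n))\le C_3/(1+s(x_n)^\lambda)$ for some $C_3\ge1$. Since $g\le1+s^\lambda$, we obtain

$$\big(1+\varepsilon g(x_n)\big)\frac{W(y_{n+1})}{W(y_n)}\le C_3\Big(\varepsilon+\frac1{1+s(x_n)^\lambda}\Big). \tag{14}$$

Choose $M$ large and $\varepsilon$ small enough that

$$(2C_3)^d\big(\varepsilon+(C_2/M)^\lambda\big)\le1,\qquad e^\varepsilon\le1/\alpha.$$

Let $n_1\ge0$ be the first multiple of $d$ with $\zeta(x_{n_1})\le M$, and split the times before $n_1$ into blocks of length $d$. The right side of (14) is always at most $2C_3$. By (12), it is at most $C_3(\varepsilon+(C_2/M)^\lambda)$ at least once in each block. Multiplying, we get

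$$W(y_{n_1})\prod_{n<n_1}\big(1+\varepsilon g(x_n)\big)\le W(x). \tag{15}$$

It remains to bound the rest of the product by $CW(y)$, where $y=y_{n_1}$. Lemma 5 gives $s(x_{n_1+j})\le Cq^j$, and then $|x_{n_1+j}-\bar A^jy|\le C$.

The measures $\bar P^j\delta_0$ are tight. Hence there is $D'$ such that $|\bar A^jy|\ge D'$ implies

$$1\le\|\bar P^j\delta_y-\bar P^j\delta_0\|_1\le C\alpha^jW(y),$$

where the second inequality follows from Proposition 1. Let $J$ be the first $j\ge0$ with $|\bar A^jy|<D'$. Then $\alpha^{-J}\le CW(y)$ and $|x_{n_1+J}|\le C$. The orbit decays geometrically from that time on, so $\sum_{n\ge n_1}g(x_n)\le J+C$. Therefore

$$\prod_{n\ge n_1}\big(1+\varepsilon g(x_n)\big)\le Ce^{\varepsilon J}\le CW(y).$$

Combine this with (15) and take the supremum over orbits. ■

*Definition 3:* For a positive function $\Phi$, the noise is *$\Phi$-regular* if $\nu(\Phi)<\infty$ and $\|\nu_v-\nu\|_\Phi\le C|v|^\lambda$ for all $v\in E$ with $|v|\le1$.

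If $\Phi$ is submultiplicative and the noise is $\Phi$-regular, then

$$\|P_\theta\delta_x-P_{\theta'}\delta_x\|_\Phi\le C|\theta-\theta'|^\lambda s(x)^\lambda\big(\Phi(A_\theta x)+\Phi(A_{\theta'}x)\big). \tag{16}$$

Indeed, put $v=(A_{\theta'}-A_\theta)x$. If $|v|\le1$, bound the left side by $\Phi(A_\theta x)\|\nu_v-\nu\|_\Phi$. Otherwise, bound it by $|v|^\lambda\nu(\Phi)(\Phi(A_\theta x)+\Phi(A_{\theta'}x))$. In both cases (7) gives (16).

We can now prove the criterion.

*Theorem 2:* Under Assumption 4, the following are equivalent.

(a) Some $V$ satisfies Assumption 2 and yields the regularity (5) of the Poisson solutions.

(b) Some $V$ satisfies Assumptions 2 and 3.

(c) Some $V$ satisfies Assumptions 1, 2 and 3.

(d) We have $\rho<1$, and the noise is $\Phi_\varepsilon$-regular for some $\varepsilon\in(0,1]$.

Every weight in (a)–(c) dominates a positive multiple of some $\Phi_\varepsilon$. Under (d), one may take $W(x)=\Phi_\varepsilon(\delta x)$ for any sufficiently small $\delta>0$.

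*Proof:* Lemma 1 gives (a)⇔(b), and (c)⇒(b) is trivial. The lower bound on the weights is Lemma 6.

*(b)⇒(d).* Theorem 1 gives $\rho<1$. Let $\Phi=\Phi_\varepsilon\le CW$ be given by Lemma 6. Then $\nu(\Phi)\le CP_\theta^*W(0)<\infty$.

Fix $\theta$ and a basis of $E$ consisting of vectors of the form $w=F_ix$. For small $|t|$, let $\theta'$ be obtained by adding $t$ to the $i$th coordinate of $\theta$. Since $\Phi(u)\le\Phi(A_\theta x)\Phi(A_\theta x+u)$, we have

$$\|\nu_{tw}-\nu\|_\Phi\le\Phi(A_\theta x)\|P_{\theta'}\delta_x-P_\theta\delta_x\|_\Phi\le C|t|^\lambda. \tag{17}$$

Every $v\in E$ with $|v|\le1$ is a sum of a bounded number of such vectors $tw$, with $|t|\le C|v|$. Translations by bounded vectors are uniformly bounded in $\|\cdot\|_\Phi$. The triangle inequality now shows that the noise is $\Phi$-regular.

*(d)⇒(c).* Put $W(x)=\Phi_\varepsilon(\delta x)$ with $\delta\le1$, and $V=W-1$. Then $W\le\Phi_\varepsilon$, so the noise is $W$-regular. By dominated convergence, $\nu(W)\le1+\varepsilon/2$ for small $\delta$. From (11),

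$$P_\theta^*W(x)\le\frac{1+\varepsilon/2}{1+\varepsilon g(\delta x)}\,W(x). \tag{18}$$

We have $g(\delta x)\ge1$ outside the ball of radius $1/\delta$, and $W$ is bounded on that ball. This proves Assumption 1 and the one-step growth bound.

Each time an orbit is outside this ball, it contributes a factor of at least $1+\varepsilon$ to the product defining $W$. Thus all orbits from a sublevel set of $V$ visit the ball within a bounded time, and they tend to zero uniformly. Lemma 2 gives Assumption 2.

Finally, (11) gives $s(x)^\lambda\sup_\theta W(A_\theta x)\le W(x)/(\varepsilon\delta^\lambda)$. Inserting this into (16) proves Assumption 3. ■

*Remark 2:* For nondegenerate Gaussian $U_0$, condition (d) reduces to $\rho<1$ and $E\subset\operatorname{range}B$. If $v\notin\operatorname{range}B$, then $\nu_v$ and $\nu$ are mutually singular. Conversely, $\exp(C|u|^\lambda)$ is integrable against a Gaussian density and against the norm of its gradient.

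## IV. The Log-Normal Threshold

We now determine the growth of $\Phi_\varepsilon$. The family $(A_\theta)$ is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^d$. We call it *primitive* if there is $m\ge1$ such that, for every $x\ne0$, the vectors $A_{\theta_m}\cdots A_{\theta_1}x$ span $\mathbb R^d$. Primitive families are irreducible.

For an irreducible nonconstant family, the common kernel of the matrices is $\{0\}$. Hence

$$\sup_\theta|A_\theta x|\ge c|x|, \tag{19}$$

and in particular $\rho>0$. The seminorm $N$ of Lemma 3 is then a norm, because its kernel is a proper invariant subspace.

*Theorem 3:* Let $(A_\theta)$ be irreducible and nonconstant, with $\rho<1$. Put

$$b_*=\frac{\lambda}{2\log(1/\rho)},\qquad \Psi_p(x)=\frac{\exp\big(b_*\log^2(e+|x|)\big)}{(e+|x|)^p}.$$

(i) If $s$ is a norm, then each $\Phi_\varepsilon$ dominates a positive multiple of some $\Psi_p$, and each $\Psi_p$ dominates a positive multiple of some $\Phi_\varepsilon$. Thus the statements of Theorem 2 hold if and only if the noise is $\Psi_p$-regular for some $p$.

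(ii) If the family is primitive, then $\log\Phi_\varepsilon(x)\sim b_*\log^2|x|$ as $|x|\to\infty$, for every $\varepsilon$.

*Proof:* Put $\tau=\log(1/\rho)$. For fixed $h>0$ and $a\ge1$, we have

$$S_h(a):=\sum_{n\ge0}\log(1+ae^{-hn})=\frac{\log^2a}{2h}+O(1+\log a). \tag{20}$$

This follows by summing $\log(1+z)=\max\{\log z,0\}+O(\min\{z,1/z\})$.

Since $N$ is a norm, every orbit satisfies $|x_n|\le C\rho^n|x|$. Hence

$$\log\Phi_\varepsilon(x)\le S_{\lambda\tau}(C\varepsilon|x|^\lambda). \tag{21}$$

(i) By Lemma 3, some orbit satisfies $N(x_n)\ge\rho^nN(x)/2$ for all $n$. Since $s$ is a norm, this orbit gives $\log\Phi_\varepsilon(x)\ge S_{\lambda\tau}(c\varepsilon|x|^\lambda)$. Together with (20) and (21), this yields

$$\log\Phi_\varepsilon(x)=b_*\log^2|x|-\Big(\frac{\log(1/\varepsilon)}{\tau}+O(1)\Big)\log|x|$$

for $|x|$ beyond a threshold depending on $\varepsilon$. The bound on the $O(1)$ term does not depend on $\varepsilon$. Both comparisons follow.

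(ii) Fix $n>m$ and $x\ne0$. By (19) and primitivity, the possible values of $x_j$ span $\mathbb R^d$ for every $j\ge m$. So for $m\le j<n$, the expression $\sum_{i\ge1}|F_ix_j|^2$ is a nonzero polynomial in the parameters of the orbit. All these polynomials are positive on a dense subset of $\Theta^n$. This subset meets the nonempty open set on which $N(x_n)>\rho^nN(x)/2$.

By homogeneity and compactness of the unit sphere, there is $c_n>0$ such that every $x$ has an orbit with

$$N(x_n)\ge\rho^nN(x)/2,\qquad s(x_j)\ge c_nN(x)\quad(m\le j<n).$$

Concatenating such segments gives

$$\log\Phi_\varepsilon(x)\ge(n-m)\,S_{\lambda(n\tau+\log2)}\big(\varepsilon c_n^\lambda N(x)^\lambda\big).$$

By (20), the lower limit of $\log\Phi_\varepsilon(x)/\log^2|x|$ is at least $\lambda(n-m)/(2n\tau+2\log2)$. Let $n\to\infty$. The matching upper bound is (21). ■

*Corollary 1:* Let $(A_\theta)$ be irreducible and nonconstant, let $B$ be injective, and let $E\subset\operatorname{range}B$. Suppose that $U_0$ has density proportional to $\exp(-\log^2(e+|u|)/2\sigma^2)$.

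If $s$ is a norm, the statements of Theorem 2 hold if and only if

$$\rho\le e^{-\lambda\sigma^2}. \tag{22}$$

If the family is primitive, they hold when $\rho<e^{-\lambda\sigma^2}$ and fail when $\rho>e^{-\lambda\sigma^2}$.

*Proof:* We may assume $\rho<1$. The logarithm of the density is Lipschitz, so $|\nu_v-\nu|\le C|v|\nu$ for $v\in E$ with $|v|\le1$. Thus $\Phi$-regularity reduces to $\nu(\Phi)<\infty$. Also,

$$\log^2(e+|Bu|)=\log^2(e+|u|)+O(\log(e+|u|)).$$

Hence some $\Psi_p$ is $\nu$-integrable exactly when $b_*\le1/(2\sigma^2)$, which is (22). The primitive case follows in the same way from Theorem 3(ii). ■

*Remark 3:* Consider an autoregression of order $d$ in companion form, with its $d$ coefficients as the parameter. Then $s$ is a norm and $E=\operatorname{range}B$. Every nonzero invariant subspace contains this range, so controllability gives irreducibility. Thus (22) applies. For this noise and $\rho<1$, the best Hölder exponent in (5) over all weights satisfying Assumption 2 is exactly $\min\{1,\sigma^{-2}\log(1/\rho)\}$.

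## V. Relaxations of the Lipschitz Condition

We consider two ways of weakening Assumption 3. The first asks only for continuity. By Theorem 1 this still requires $\rho<1$, but the condition on the tails changes.

*Theorem 4:* Let $(A_\theta)$ be irreducible and nonconstant. Some $V$ satisfies Assumption 2 and makes the kernels $W$-continuous if and only if all of the following hold:

- $\rho<1$;
- $\nu$ has finite moments of all orders;
- $\|\nu_v-\nu\|_1\to0$ as $v\to0$ in $E$.

*Proof: Necessity.* Theorem 1 gives $\rho<1$. The third condition follows by the argument of (17), with $\Phi=1$ and the modulus $\omega$.

Irreducibility gives $\mathcal N=\{0\}$, so $\zeta=|\cdot|_*$. By (19), every $x$ has an orbit with $|x_n|\ge c^n|x|$. Construct $(y_n)$ as in (13), which uses only $W$-continuity and the growth bound. Define $n_1$ from a level $M$ as in Lemma 6. Then $n_1\ge c'\log|x|-C_M$, with $c'>0$ independent of $M$.

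Let $T>1$. If $M$ is large, (12) and (13) show that $W(y_n)$ decreases by a factor of at least $T$ over each block of length $d$ before $n_1$. Hence $W(x)\ge T^{n_1/d}$. Since $T$ is arbitrary, $W$ dominates a positive multiple of every power of $|x|$. As $\nu(W)\le\Gamma W(0)$, all moments are finite.

*Sufficiency.* For numbers $t_j\ge2^j$ to be chosen, put

$$G_J(t)=\sum_{j=1}^J\min\{1,t/t_j\},\qquad W_J(x)=\prod_{n\ge0}\big(1+G_J(q^n|x|_*)\big).$$

Each $W_J$ has polynomial growth, so it is $\nu$-integrable. As $t_{J+1}\to\infty$, the function $W_{J+1}$ decreases to $W_J$. We can therefore choose the $t_j$ successively so that $\nu(W_{J+1})\le\nu(W_J)+2^{-J}$.

The limit $G=\lim G_J$ is nondecreasing, subadditive and unbounded, and $G(t)\le t$. The weight $W=\lim W_J$ is locally bounded, submultiplicative and $\nu$-integrable, and it tends to infinity. It satisfies $W(A_\theta x)\le W(x)/(1+G(|x|_*))$. Thus

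$$\sup_\theta P_\theta^*W(x)/W(x)\to0\quad\text{as }|x|\to\infty.$$

This gives Assumption 1, and Assumption 2 follows from Lemma 2. It also makes the ratio $\|P_\theta\delta_x-P_{\theta'}\delta_x\|_W/W(x)$ uniformly small outside a large ball.

On that ball the ratio is at most $\|\nu_v-\nu\|_W$, where $v\in E$ and $|v|\le C|\theta-\theta'|$. For $|v|\le1$ we have

$$\|\nu_v-\nu\|_W\le\|\nu_v-\nu\|_1\sup_{|u|\le T}W(u)+C\int_{|u|>T-1}W\,\mathrm d\nu.$$

Letting $v\to0$ and then $T\to\infty$ proves $W$-continuity. ■

The second relaxation imposes every condition, including the growth bound, on $P_\theta^r$ alone. Stability of the individual matrices is then enough. The price is that the first $r$ terms of the series for $u_\theta$ are excluded from the estimate.

*Theorem 5:* Suppose that $A_\theta$ has spectral radius less than one for every $\theta\in\overline\Theta$. Suppose that the noise is $\exp(b_0\log^2(e+|\cdot|))$-regular for some $b_0>0$. Let $0<b<b_0$ and $W(x)=\exp(b\log^2(e+|x|))$.

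Then for some $r$ the kernels $P_\theta^r$, in place of $P_\theta$, satisfy Assumptions 1–3 with $V=W-1$. For every $f\in\mathcal L_W$, the stationary mean $h_\theta$ is $\lambda$-Hölder in $\theta$, and so is $\sum_{n\ge r}(P_\theta^{*n}f-h_\theta)$ in the norm of $\mathcal L_W$.

*Proof:* The function $\log^2(e+t)$ is positive, increasing and concave for $t\ge0$, so $W$ is submultiplicative. Since $b<b_0$, the noise is regular for $(1+|u|)W(Cu)$, whatever the constant $C$. Choose $\eta\in(0,1)$ with $2b\log(1/\eta)>1$. Then

$$(1+|x|)W(\eta x)\le CW(x). \tag{23}$$

By compactness, $\|A_\theta^n\|$ decays geometrically, uniformly in $\theta$. So there is $n_0$ with $\|A_{\theta'}^{n-j}A_\theta^j\|\le\eta$ for all $n\ge n_0$, $0\le j\le n$ and $\theta,\theta'$. For such $n$,

$$P_\theta^{*n}W(x)\le C_nW(\eta x)\le C_n'\frac{W(x)}{1+|x|}.$$

Lemma 2 gives $r\ge n_0$ for which $P_\theta^r$ satisfies Assumptions 1 and 2.

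For $n\ge n_0$, write

$$P_\theta^n\delta_x-P_{\theta'}^n\delta_x=\sum_{j<n}P_{\theta'}^{n-1-j}(P_\theta-P_{\theta'})P_\theta^j\delta_x.$$

For the $j$th term put $\Phi(z)=W(A_{\theta'}^{n-1-j}z)$. Then $P_{\theta'}^{*(n-1-j)}W\le C_n\Phi$, and (16) holds for $\Phi$ with a uniform constant. So the $W$-norm of this term is at most

$$C_n|\theta-\theta'|^\lambda\int(1+|z|)\big(\Phi(A_\theta z)+\Phi(A_{\theta'}z)\big)\,P_\theta^j(x,\mathrm dz).$$

Here $z$ is $A_\theta^jx$ plus $j$ independent noise terms. By submultiplicativity, the integral is at most $C_n(1+|x|)W(\eta x)$. By (23), $P_\theta^n$ satisfies Assumption 3.

Lemma 1, which holds for arbitrary kernels, now shows that $h_\theta$ and $v_\theta=\sum_{i\ge0}(P_\theta^{*ir}f-h_\theta)$ are $\lambda$-Hölder. The series in the statement equals $\sum_{n=r}^{2r-1}P_\theta^{*n}v_\theta$. Each operator in this finite sum is uniformly bounded and $\lambda$-Hölder on $\mathcal L_W$, which completes the proof. ■

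In particular, Theorem 5 applies to example (9).

## VI. Discussion

For the systems of Assumption 4, the equivalence of (b) and (c) in Theorem 2 shows that relaxing only the drift condition admits no new system. The Lipschitz condition already forces a common Lyapunov function. The drift inequality (18) that results is multiplicative, of the type studied by Kontoyiannis and Meyn [7].

The two obstructions respond differently to localization. Shrinking $\Theta$ around a stable matrix makes $\rho<1$. For an irreducible nonconstant family, however, Theorem 4 shows that no such shrinking helps if the noise has an infinite moment. Estimates that use a larger weight for $u_\theta-u_{\theta'}$ than for $f$, or that require smoothness of $f$, are not excluded; see [2], [4], [12].

The proof of Theorem 1 uses the noise only through (6) and tightness, so it also applies when $B$ is replaced by a bounded family $B_\theta$. We have not determined the exact criterion in that case, or for non-affine $A_\theta$.
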